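# Adaptive Multi-Round Influence Maximization: The Optimal Ratio with a Constant Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive Multi-Round Influence Maximization (MRIM), an advertiser picks $k$ seeds in each of $T$ independent diffusion rounds, may react to earlier rounds, and is credited once for every node that is ever activated. Sun, Huang, Yu and Chen gave a policy with approximation ratio $1-e^{-(1-1/e)}-\varepsilon\approx0.468-\varepsilon$. We raise the ratio to $1-1/e-\varepsilon\approx0.632-\varepsilon$ for every triggering model, in polynomial time for each fixed $\varepsilon$. No larger constant is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our policy competes with the fully adaptive optimum, yet the number of times it reads feedback depends only on $\varepsilon$. For the independent cascade model on $n$ nodes and $m$ edges with $k\ge1/\varepsilon$, we obtain the same guarantee in expected time $2^{\mathrm{poly}(1/\varepsilon)}(k\log n)^{O(1/\varepsilon)}\,T(m+n)$.

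## 1 Introduction

A viral marketing campaign is often run in waves. Each wave starts from a few paid users and spreads at random through a social network. Before the next wave, the advertiser can look at who has been reached. Sun, Huang, Yu and Chen [1] modeled this as adaptive MRIM. Their algorithms AdaGreedy and AdaIMM achieve the ratio $1-e^{-(1-1/e)}-\varepsilon$ against the best adaptive policy. To our knowledge, this has remained the best guarantee for the problem.

That constant compounds two losses. The seed set of a round is only a $(1-1/e)$-approximation of the best set for that round, and the rounds are then treated greedily. We show that only one loss has to be paid.

Our policy divides the budget of every round into $O(1/\varepsilon)$ *layers*. Each layer is itself a policy for the whole campaign. It chooses seeds greedily, discounting the nodes that the lower layers have reached or will reach later. It predicts those nodes by simulating the lower layers recursively.

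If every round required a new decision, this recursion would cost $T^{\Theta(1/\varepsilon)}$ and the advertiser would have to observe every round. Our main structural result removes both costs. We prove that any adaptive policy can be replaced, at a loss of $\varepsilon$, by a *fractional* seeding schedule that consults the past only a constant number of times. The proof averages the policy over permutations of the rounds and then delays it, both at a suitably chosen time scale.

In summary, we obtain:

- (a) a reduction from $T$ stages of adaptivity to $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ stages (Theorem 1);
- (b) a policy with the optimal ratio $1-1/e-\varepsilon$ that uses this many observations, for all $k$, $T$ and triggering models (Theorem 2);
- (c) an implementation for the independent cascade (IC) model whose time is nearly linear in the network size for fixed $k$ and $\varepsilon$, and linear in $T$ (Theorem 3).

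The fast implementation has ratio $1-(1+1/k)^{-k}-\varepsilon$. This is at least $1/2-\varepsilon$ for every $k$, and it tends to $1-1/e-\varepsilon$ as $k$ grows. Our running times depend much more heavily on $k$ and $\varepsilon$ than that of AdaIMM. The results are theoretical, and we report no experiments. The proof of Theorem 1 is in the appendix.

### 1.1 Related Work

Kempe, Kleinberg and Tardos [2] introduced the triggering model and the submodular approach to influence maximization. Reverse influence sampling [3, 4] made it scalable, and recent work removes the budget factor from the running time of the one-round problem [5, 6].

Non-adaptive MRIM is submodular maximization over a partition matroid. Continuous greedy [7] therefore improves the ratio $1/2-\varepsilon$ of [1] to $1-1/e-\varepsilon$, and Y. Huang et al. [8] give a scalable algorithm with this ratio. Their benchmark is the best *non-adaptive* solution.

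The adaptive analysis of [1] uses the framework of Golovin and Krause [9]. The same compounded constant appears for batched seeding of a single cascade in K. Huang et al. [10], who also point out potential gaps in the analysis of [1]. We use no result of [1]. Asadpour and Nazerzadeh [11] show that non-adaptive solutions achieve $1-1/e$ of the adaptive optimum for independent items. In MRIM, however, an item is an entire seed set, and finding the best item is already hard. Esfandiari, Karbasi and Mirrokni [12] study limited adaptivity under a total cardinality constraint. Auletta, Ferraioli and Vinci [13] study a multi-round problem with one total budget and rewards that add over rounds.

Several ingredients of our algorithm come from earlier work. The layers are a discretized continuous greedy in the style of Badanidiyuru and Vondrák [14]. Using one no-regret learner per seed position is due to Streeter and Golovin [15], and Golovin, Krause and Streeter [16] combine it with layers. Evaluating an iterative method on a scenario tree by recursive simulation appears for multi-stage linear and convex programs in Cetin, Chen and Goldberg [17] and in Zhang and Jaillet [18]. Section 5.2 is related to the depletion arguments of de Azevedo and Hennebelle [19] for a single cascade. The proof of Theorem 1 uses the symmetrization familiar from de Finetti's theorem, together with an energy pigeonhole argument.

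## 2 Model and Problem Definition

### 2.1 Multi-Round Diffusion Model

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. In a *triggering model*, each node independently keeps a random subset of its incoming edges. The kept edges form the *live-edge graph* $L$, which we assume can be sampled in $O(m+n)$ time. In the IC model, all edges are kept independently, with given probabilities.

Write $\Gamma(L,S)$ for the set of nodes reachable from $S$ in $L$. Write $R_v(L)$ for the reverse-reachable (RR) set of $v$, that is, the set of nodes that can reach $v$. Round $t$ uses an independent copy $L_t$ of $L$. Seeding $S_t$ activates $\Gamma(L_t,S_t)$ and reveals the subgraph of $L_t$ reachable from $S_t$.

### 2.2 Multi-Round Influence Maximization

A policy $\pi$ chooses each $S_t$, with $|S_t|\le k$, from the feedback of earlier rounds and its own coins. Its value is
$$f_{\rm avg}(\pi)=\mathbb E\Big|\bigcup_{t=1}^T\Gamma(L_t,S_t)\Big|,$$
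where the expectation includes the coins. Let $\mathrm{OPT}=\mathrm{OPT}(T)$ be the largest value. It is attained by a deterministic policy $\pi^*$, whose seed sets we denote by $S_t^*$.

A policy is an *$r$-block policy* if the rounds can be split in advance into at most $r$ intervals, such that the seeds of each interval depend only on feedback from earlier intervals.

If $kT\ge n$, one can seed every node. We therefore assume $kT<n$, which gives $\mathrm{OPT}\ge kT$.

Already for $T=1$, the IC case contains maximum coverage [2]. By Feige's theorem [20], no polynomial-time randomized algorithm achieves a constant ratio above $1-1/e$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Lemma 1.** *For $T'\le T$, $\mathrm{OPT}(T')\ge(T'/T)\,\mathrm{OPT}(T)$.*

*Proof.* Take the $T'$ rounds in which $\pi^*$ has the largest expected number of first activations. Play these rounds for real and simulate the others. Every node first activated in a chosen round is really activated. ∎

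Throughout, $0<\varepsilon<1/2$ and
$$\gamma=1/\lceil10/\varepsilon\rceil,\qquad J=12/\gamma^2,\qquad q=J/\gamma,\qquad r=q^J=2^{O(\varepsilon^{-2}\log(1/\varepsilon))}.$$
Note that $q$ is an even integer.

## 3 Non-Adaptive Solutions for Small Budgets

When $k$ is small, we can enumerate the seed sets of a round, and no feedback is needed. The argument is of the type used in [11].

**Lemma 2.** *In time $n^k(n/\varepsilon)^{O(1)}$ one can compute non-adaptive seed sets with expected value at least $(1-1/e-\gamma)\mathrm{OPT}$.*

*Proof.* Let $p_v(S)=\Pr[v\in\Gamma(L,S)]$, and let $y_v$ be the probability that $\pi^*$ activates $v$. Since $S_t^*$ is independent of $L_t$, we have $y_v\le\sum_t\mathbb E\,p_v(S_t^*)$.

Suppose that $S_1,\dots,S_{t-1}$ have been chosen, have value $\rho_{t-1}$, and miss $v$ with probability $w_v$. Appending $S$ gains $\sum_vw_vp_v(S)$, and
$$T\max_{|S|\le k}\sum_vw_vp_v(S)\ \ge\ \sum_vw_vy_v\ \ge\ \mathrm{OPT}-\sum_v(1-w_v)\ =\ \mathrm{OPT}-\rho_{t-1}.$$
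Estimate each gain by $O(n^2k\gamma^{-2}\log n)$ simulations, and let $S_t$ have the best estimate. By Hoeffding's bound, the expected largest error is at most $\gamma/2$. Hence
$$\mathrm{OPT}-\mathbb E\rho_t\le(1-1/T)(\mathrm{OPT}-\mathbb E\rho_{t-1})+\gamma .$$
Iterate this inequality and use $T\le\mathrm{OPT}$. ∎

## 4 Adaptive MRIM

### 4.1 Fractional Schedules

Fix a partition of the first $T_1$ rounds into consecutive blocks. A *fractional schedule* $x$ assigns to each of these rounds a random vector $x_t\in\mathbb R_{\ge0}^V$ with $\sum_zx_t(z)\le k$. The vector $x_t$ must be a function of the live-edge graphs of the blocks strictly before the block containing $t$. It may depend on these graphs in full, because schedules are used only in the analysis. Put
$$X_v=\sum_{t\le T_1}\ \sum_{z\in R_v(L_t)}x_t(z),\qquad \mathrm{val}_v(x)=\mathbb E\min\{1,X_v\}.$$

**Theorem 1.** *Let $T_1$ be a multiple of $r$, and split the $T_1$ rounds into $r$ blocks of equal length. There is a fractional schedule $x$ with $\sum_v\mathrm{val}_v(x)\ge(1-2\gamma)\,\mathrm{OPT}(T_1)$.*

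We use the following timetable.

- **Short horizon, $T<r/\gamma$.** Every round is a block. Set $T_1=T$ and $T_0=0$.
- **Long horizon, $T\ge r/\gamma$.** The first $T_1=r\lfloor(1-\gamma)T/r\rfloor$ rounds form $r$ equal blocks. The last $T_0=T-T_1$ rounds are *reserved* for Section 5. Here $T_1\ge(1-2\gamma)T$ and $T_0\ge\gamma T$.

Call the blocks $B_1,\dots,B_{r'}$. There are at most $r/\gamma$ of them, even if the reserved rounds are counted as one more block. In both cases some fractional schedule satisfies
$$\sum_v\mathrm{val}_v(x)\ge(1-4\gamma)\,\mathrm{OPT}.\tag{1}$$
For a short horizon, take $x_t=\mathbf 1_{S_t^*}$. For a long horizon, combine Theorem 1 with Lemma 1.

### 4.2 The Layered Greedy Policy

The policy has as parameters a target set $U\subseteq V$, an iteration count $N$, and a number of layers $K\le k$. Write $k=k_1+\dots+k_K$ with each $k_j\in\{\lfloor k/K\rfloor,\lceil k/K\rceil\}$.

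Layer $j$ owns $k_j$ *slots* in each round. Its slots are ordered by round, and arbitrarily within a round. We write $t(a)$ for the round of slot $a$. An *assignment* puts one node in each slot of one layer in one block; repetitions are allowed. The policy maintains sets $C_1\subseteq\dots\subseteq C_K$, where $C_j$ contains the nodes reached in earlier blocks from the seeds of layers $1,\dots,j$.

Each slot uses the Hedge algorithm [21, 22]. After seeing reward vectors $\hat\Delta^1,\dots,\hat\Delta^{h-1}\in[0,\beta]^V$, Hedge outputs the distribution
$$p^h(z)\propto\exp\Big(\sqrt{8\ln n/N}\ \sum_{i<h}\hat\Delta^i(z)/\beta\Big).$$
For every sequence of rewards and every $z\in V$, it satisfies [22, Theorem 2.2]
$$\frac1N\sum_{h=1}^N\langle p^h,\hat\Delta^h\rangle\ \ge\ \frac1N\sum_{h=1}^N\hat\Delta^h(z)-\beta\sqrt{\frac{\ln n}{2N}}.\tag{2}$$

**Algorithm 1: Run$(j,b,C_1,\dots,C_j)$.** This plays layers $1,\dots,j$ from block $b$ onward.

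1. If $j=0$, return $\emptyset$.
2. For $b'=b,\dots,r'$:
   - (a) For $i=1,\dots,j$, let $\mathbf u^i\leftarrow\mathrm{Plan}(i,b',C_1,\dots,C_i,\mathbf u^1,\dots,\mathbf u^{i-1})$.
   - (b) Run the diffusions of $B_{b'}$ with these seeds. For each $i\le j$, add to $C_i$ the nodes reached from the seeds of $\mathbf u^1,\dots,\mathbf u^i$.
3. Return $C_j$.

**Algorithm 2: Plan$(j,b,C_1,\dots,C_j,\mathbf u^1,\dots,\mathbf u^{j-1})$.** This chooses the assignment of layer $j$ in block $b$.

1. Start a copy of Hedge for each slot $a$ of layer $j$ in $B_b$.
2. For $h=1,\dots,N$:
   - (a) Draw an assignment $\mathbf z^h$, taking each entry $z_a^h$ independently from the current distribution $p_a^h$ of its slot.
   - (b) Sample fresh graphs $L_t$ for $t\in B_b$. For $i<j$, let $C_i'$ be $C_i$ together with the nodes reached in these graphs from the seeds of $\mathbf u^1,\dots,\mathbf u^i$.
   - (c) Set $W\leftarrow U\setminus\big(C_j\cup\mathrm{Run}(j-1,b+1,C_1',\dots,C_{j-1}')\big)$, where this call is simulated.
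   - (d) For each slot $a$ in order, give its copy of Hedge an estimate $\hat\Delta_a^h$ of the vector $\Delta_a(z)=|\Gamma(L_{t(a)},z)\cap W|$. Then set $W\leftarrow W\setminus\Gamma(L_{t(a)},z_a^h)$.
3. Return $\mathbf z^h$ for a uniformly random $h\in\{1,\dots,N\}$.

Arguments are passed by value, and every call uses fresh coins. The policy **Layer-Greedy** is $\mathrm{Run}(K,1,\emptyset,\dots,\emptyset)$, with real diffusions in step 2(b) of this outermost call. That step is feasible because the feedback of a round determines what each subset of its seeds reaches. Note that layers $1,\dots,j$ never read data belonging to higher layers.

Fix the arguments of a call to Plan. Let $\bar\Delta_a(z;\mathbf z)$ be the expectation of $\Delta_a(z)$ in an iteration that draws the assignment $\mathbf z$. It depends only on the entries of $\mathbf z$ that precede $a$. We call the estimates *$(\beta,\xi)$-accurate* if:

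- $\hat\Delta_a^h\in[0,\beta]^V$, and it is computed without using the entries of $\mathbf z^h$ from $a$ onward;
- given $\mathbf z^h$ and the earlier iterations, the expectation of $\hat\Delta_a^h(z)$ is within $\xi$ of $\bar\Delta_a(z;\mathbf z^h)$, for every $z$.

**Lemma 3.** *Suppose that the estimates are $(\beta,\xi)$-accurate, and put*
$$\eta=\beta\sqrt{\frac{\ln n}{2N}}+2\xi,\qquad\alpha=1-\prod_{j=1}^K(1+k_j/k)^{-1}.$$
*For every fractional schedule $x$, the expected number of nodes of $U$ activated by Layer-Greedy is at least*
$$\alpha\Big(\sum_{v\in U}\mathrm{val}_v(x)-kT\eta\Big).$$
*If each estimate takes expected time at most $c\ge m+n$, the total expected time is $O((2r'N)^KkTc)$.*

*Proof.* Consider a call to Plan for layer $j$ and block $b$ made by the real execution. Condition on the history $\mathcal F$, consisting of the complete live-edge graphs of earlier blocks and all coins used before the call. Fix a slot $a$ of this call and put $t=t(a)$.

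Given the earlier iterations, $z_a^h$ is independent of $\hat\Delta_a^h$. Accuracy therefore gives
$$\mathbb E\,\bar\Delta_a(z_a^h;\mathbf z^h)\ge\mathbb E\langle p_a^h,\hat\Delta_a^h\rangle-\xi.$$
Average over $h$, apply (2), and use accuracy again. The returned assignment $\mathbf u$ then satisfies
$$\mathbb E[\bar\Delta_a(u_a;\mathbf u)\mid\mathcal F]\ \ge\ \mathbb E[\bar\Delta_a(z;\mathbf u)\mid\mathcal F]-\eta\qquad\text{for every }z\in V.\tag{3}$$

Let $D_i$ be the final value of $C_i$ in the real execution, with $D_0=\emptyset$. Let $W_a$ consist of the nodes of $U\setminus D_{j-1}$ that are not reached from the slots of layer $j$ preceding $a$, in this block or an earlier one.

Given $\mathcal F$ and $\mathbf u$, the real graphs of $B_b$ and the later behavior of layers $1,\dots,j-1$ have exactly the joint distribution simulated in steps 2(b) and 2(c) of Plan. Hence, for every $z$,
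$$\mathbb E\big[|\Gamma(L_t,z)\cap W_a|\ \big|\ \mathcal F,\mathbf u\big]=\bar\Delta_a(z;\mathbf u).$$

The vector $x_t$ is determined by $\mathcal F$. Average (3) with the weights $x_t(z)/k$, whose sum is at most one. All gains are nonnegative and $W_a\supseteq U\setminus D_j$, so
$$\mathbb E|\Gamma(L_t,u_a)\cap W_a|+\eta\ \ge\ \frac1k\,\mathbb E\sum_{v\in U\setminus D_j}\ \sum_{z\in R_v(L_t)}x_t(z).$$

Put $F_j=\mathbb E|D_j\cap U|$. Sum the last inequality over all slots of layer $j$. The gains on the left add up to $F_j-F_{j-1}$, and we obtain
$$F_j-F_{j-1}+k_jT\eta\ \ge\ \frac{k_j}{k}\,\mathbb E\sum_{v\in U\setminus D_j}X_v\ \ge\ \frac{k_j}{k}\Big(\sum_{v\in U}\mathrm{val}_v(x)-F_j\Big).$$
The last step uses $X_v\mathbf 1\{v\notin D_j\}\ge\min\{1,X_v\}-\mathbf 1\{v\in D_j\}$. With $H=\sum_{v\in U}\mathrm{val}_v(x)-kT\eta$, this reads
$$(1+k_j/k)(H-F_j)\le H-F_{j-1}.$$
Since $F_0=0$, it follows that $F_K\ge\alpha H$.

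For the running time, let $\tau_j$ bound the expected cost of any call to Run with $j$ layers. Its lower layers cost at most $\tau_{j-1}$. Layer $j$ makes at most $r'N$ recursive calls and does $O(NkTc)$ other work. Thus $\tau_j\le(1+r'N)\tau_{j-1}+O(NkTc)$ with $\tau_0=0$, which gives the stated bound. ∎

If $K=1/\gamma\le k$, then $k_j/k\le2\gamma$ for all $j$. Hence $\sum_j\ln(1+k_j/k)\ge1-\frac12\sum_j(k_j/k)^2\ge1-\gamma$, and so
$$\alpha\ge1-e^{-1+\gamma}\ge1-1/e-\gamma.\tag{4}$$

**Theorem 2.** *For every triggering model, all $k$ and $T$, and every $\varepsilon\in(0,1/2)$, there is a $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$-block policy $\pi$ with*
$$f_{\rm avg}(\pi)\ge(1-1/e-\varepsilon)\,f_{\rm avg}(\pi^*).$$
*Its total running time is $(n/\varepsilon)^{O(1/\varepsilon)}$.*

*Proof.* If $k<1/\gamma$, use Lemma 2. Otherwise run Layer-Greedy with $U=V$, $K=1/\gamma$ and $N=\lceil n^2\gamma^{-2}\ln n\rceil$, and leave the reserved rounds empty.

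Use the exact vectors $\Delta_a$ as estimates. They are $(n,0)$-accurate and take $O(n(m+n))$ time each. Then $\eta\le\gamma$, so $kT\eta\le\gamma\,\mathrm{OPT}$. Lemma 3, (1) and (4) give
$$f_{\rm avg}(\pi)\ge(1-1/e-\gamma)(1-5\gamma)\,\mathrm{OPT}\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.$$
The time bound follows from Lemma 3 and $r'\le T<n$. ∎

The proof uses only that the live-edge graphs are independent, identically distributed and efficiently samplable. Also, taking $K=1$ with one block per round gives the ratio $1/2-\varepsilon$ in time polynomial in both $n$ and $1/\varepsilon$.

## 5 Scalable Implementation

We now assume the IC model. In Theorem 2, $N$ is polynomial in $n$ because a reward can be as large as $n$. We will bring the range of the rewards down to $O_\varepsilon(\mathrm{OPT}/T)$ in expectation, which makes $N$ independent of $T$ and logarithmic in $n$. Write $\sigma_U(z)=\mathbb E|\Gamma(L,z)\cap U|$.

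### 5.1 Bounded Rewards from RR Sets

Consider slot $a$ in step 2(d) of Plan, and put $t=t(a)$. Let $A$ be the set reached in $L_t$ from the lower-layer seeds of round $t$ and from the entries of $\mathbf z^h$ in the earlier slots of round $t$.

If $W=\emptyset$, set $\hat\Delta_a^h=0$. Otherwise draw $M=\lceil N|W|/\beta\rceil$ independent RR sets in the graph $G-A$, each with a uniform root in $W$ and fresh edge coins. If $n_z$ of them contain $z$, set
$$\hat\Delta_a^h(z)=\min\{\beta,\ |W|\,n_z/M\}.$$

**Lemma 4.** *If $\beta\ge\max_z\sigma_U(z)$, these estimates are $(\beta,\beta/\sqrt N)$-accurate and take expected time $O(N(m+n))$ each. For any $\beta\ge1$, their expected time is $O(nN(m+n))$.*

*Proof.* The sets $A$ and $W$ are disjoint. They depend on $L_t$ only through the edges whose tails lie in $A$. Conditioned on $A$, $W$, $\mathbf z^h$ and the earlier iterations, the edges of $G-A$ are therefore still independent with their original probabilities.

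No live edge leaves $A$, so a live path ending in $W$ avoids $A$. The conditional expectation of $\Delta_a(z)$ is thus the expected number $\phi(z)$ of nodes of $W$ that $z$ reaches in a fresh sample of $G-A$, with $\phi(z)=0$ for $z\in A$. Since $W\subseteq U$, we have $\phi(z)\le\sigma_U(z)\le\beta$.

The count $n_z$ is binomial with parameters $M$ and $\phi(z)/|W|$. Hence $|W|n_z/M$ has mean $\phi(z)$ and variance at most $|W|\phi(z)/M\le\beta^2/N$. Truncation at $\beta$ cannot increase its distance from $\phi(z)$, so the bias is at most $\beta/\sqrt N$. The estimate uses no entry of $\mathbf z^h$ from $a$ onward.

Generating the RR sets costs $O(\sum_z(1+\mathrm{indeg}(z))\,n_z)$, and $\mathbb En_z\le N\phi(z)/\beta+1$. This gives both time bounds. ∎

### 5.2 Choosing the Target Set

We first need to locate a node of nearly maximum influence. The following stopping rule is a variant of the one in [3]. Put $\kappa=\lceil6\ln(2n^3/\gamma)\rceil$.

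**Top$(U)$.** Draw RR sets of $G$ with uniform roots in $U$ until some node $z$ has occurred in $\kappa$ of them. If $M$ sets were drawn, return $z$ and $\beta=3\kappa|U|/M$. If $U=\emptyset$, return any node and $\beta=0$.

**Lemma 5.** *Top takes $O(\kappa(m+n))$ time. With probability at least $1-\gamma/n^2$, it succeeds, in the sense that*
$$\max_{z'}\sigma_U(z')\le\beta\le6\sigma_U(z).$$
*If $U\ne\emptyset$, then always $\beta\ge3$.*

*Proof.* Assume $U\neq\emptyset$. No node occurs more than $\kappa$ times, which bounds the time. Every set contains its root, so $M\le\kappa|U|$ and $\beta\ge3$.

A set contains $z'$ with probability $p_{z'}=\sigma_U(z')/|U|$. Let $p^*$ be the largest of these probabilities. By Chernoff's bound, $M\le\lceil2\kappa/p^*\rceil\le3\kappa/p^*$ except with probability $e^{-\kappa/4}$. This gives the first inequality.

For each $z'$ with $p_{z'}>0$, the probability that $z'$ occurs $\kappa$ times among the first $\lfloor\kappa/(2p_{z'})\rfloor$ sets is at most $e^{-\kappa/6}$. If this happens for no node, then $M>\kappa/(2p_z)$, which gives the second inequality. A union bound over these at most $n+1$ events finishes the proof. ∎

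We spend the reserved rounds on nodes that are easy to reach, and then remove those nodes from the target set. Put $\Lambda=\lceil\log_2(1/\gamma)\rceil$.

**Algorithm 3: Layer-RIS.**

1. Set $c_v\leftarrow0$ for all $v$. Throughout, $U$ denotes $\{v:c_v<\Lambda\}$.
2. For $s=1,\dots,T_0$, let $(z_s,\beta_s)\leftarrow\mathrm{Top}(U)$. Simulate one diffusion from $z_s$, and increment $c_v$ for each node $v$ it reaches.
3. Obtain $\beta$ from one more call to $\mathrm{Top}(U)$.
4. If $U\neq\emptyset$, play Layer-Greedy on the first $T_1$ rounds. Use this $U$, the estimates of Section 5.1, and
$$K=\min\{k,1/\gamma\},\qquad N=\lceil(24kr/\gamma^2)^2\ln n\rceil.$$
5. Seed $z_s$ in the $s$-th reserved round, for $s=1,\dots,T_0$.

From now on, $U$ is the final target set. Let $\mathcal E$ be the event that all calls to Top succeed. There are at most $n$ calls, so $\Pr[\mathcal E]\ge1-\gamma/n$.

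**Lemma 6.** *(a) For each $v$, the probability that $v\notin U$ and no reserved round activates $v$ is at most $\gamma$. (b) $T\,\mathbb E[\beta\mathbf 1_{\mathcal E}]\le(6r/\gamma)\,\mathrm{OPT}$.*

*Proof.* (a) Let $p_s=p_v(\{z_s\})$. Consider the product $2^{c_v}\prod_s(1-p_s)$, taken over the steps performed so far. Step $s$ multiplies it by a factor with conditional mean $(1+p_s)(1-p_s)\le1$. Its final expectation is therefore at most one.

Given steps 1–3 of the algorithm, the real reserved rounds miss $v$ with probability $\prod_s(1-p_s)$. Since $v\notin U$ means $c_v\ge\Lambda$, the probability in question is at most $2^{-\Lambda}\le\gamma$.

(b) For a short horizon, $T<r/\gamma$, and $\beta\le6\,\mathrm{OPT}$ on $\mathcal E$.

For a long horizon, let $U_s\supseteq U$ be the target set at the start of step $s$. On $\mathcal E$,
$$\beta\le6\max_z\sigma_{U_s}(z)\le6\beta_s\le36\,\sigma_{U_s}(z_s)\qquad\text{for all }s.$$
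The simulation in step 2 is a run of a feasible randomized policy for $T_0\le T$ rounds. Consequently,
$$\sum_s\mathbb E\,\sigma_{U_s}(z_s)=\mathbb E\sum_v\min\{c_v,\Lambda\}\le\Lambda\,\mathbb E|\{v:c_v\ge1\}|\le\Lambda\,\mathrm{OPT}.$$
Thus $T_0\,\mathbb E[\beta\mathbf 1_{\mathcal E}]\le36\Lambda\,\mathrm{OPT}$. The claim follows from $T_0\ge\gamma T$ and $6\Lambda\le r$. ∎

**Theorem 3.** *Let $\alpha_k=1-(1+1/k)^{-k}$. In the IC model, Layer-RIS is a $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$-block policy with value at least $(\alpha_k-\varepsilon)f_{\rm avg}(\pi^*)$. Its total expected running time is*
$$2^{O(\varepsilon^{-3}\log(1/\varepsilon))}\,(k\log n)^{O(1/\varepsilon)}\;T(m+n).$$
*For $k\ge1/\varepsilon$, the ratio $1-1/e-\varepsilon$ is attainable within the same bounds.*

*Proof.* If $K=k$, then $\alpha=\alpha_k$. Otherwise (4) applies. Since $\alpha_k\le1-1/e$, we have $\alpha\ge\alpha_k-\gamma$ in both cases.

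On $\mathcal E$, Lemma 4 gives $\eta\le4\beta\sqrt{\ln n/N}\le\beta\gamma^2/(6kr)$. By Lemma 6(b),
$$\mathbb E[kT\eta\,\mathbf 1_{\mathcal E}]\le\gamma\,\mathrm{OPT}.$$

Fix a schedule $x$ satisfying (1), and write $y_v=\mathrm{val}_v(x)\le1$. Count the nodes outside $U$ that are activated in reserved rounds, and the nodes inside $U$ that are activated by Layer-Greedy. For the latter, condition on steps 1–3 and apply Lemma 3 on $\mathcal E$. The value of the policy is at least
$$\sum_v\Pr[v\notin U,\ \text{a reserved round activates }v]+\alpha\sum_vy_v\Pr[v\in U,\ \mathcal E]-\gamma\,\mathrm{OPT}.$$
By Lemma 6(a), the two probabilities belonging to $v$ sum to at least $1-2\gamma$. Since $\alpha y_v\le1$, the value is at least
$$\alpha(1-2\gamma)\sum_vy_v-\gamma\,\mathrm{OPT}\ \ge\ (\alpha_k-8\gamma)\,\mathrm{OPT}\ \ge\ (\alpha_k-\varepsilon)\,\mathrm{OPT}.$$

Steps 1–3 take $O(T\kappa(m+n))$ time. On $\mathcal E$, Lemmas 3 and 4 bound the expected time of step 4 by $O((2r'N)^KkTN(m+n))$. Outside $\mathcal E$, the bound is at most $n$ times larger, and this case has probability at most $1/n$. Substituting $r'\le r/\gamma$, $K\le1/\gamma$ and the value of $N$ gives the stated time.

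Finally, $(1+1/k)^{k+1/2}\ge e$ implies $\alpha_k\ge1-1/e-1/(2ek)$. For $k\ge1/\varepsilon$, it therefore suffices to run the algorithm with $\varepsilon/2$. ∎

We leave open whether the ratio $1-1/e-\varepsilon$ can be reached in time polynomial in $1/\varepsilon$, and whether the nearly linear bound extends to all triggering models.

## Appendix A. Proof of Theorem 1

We average an optimal policy over permutations within short intervals of rounds. The averaged seeds of an interval depend on the outcomes in that same interval, so we play them one interval later. The task is to find an interval length for which this delay costs little.

### A.1 Scales and Projections

For $0\le j\le J$, split the rounds into consecutive *level-$j$ intervals* of length $d_j=q^jT_1/r$. The level-0 intervals are the blocks.

Call a round *idle* if, for some $j<J$, it lies in the last level-$j$ interval of its level-$(j+1)$ interval. The fraction of rounds that are not idle is $(1-1/q)^J\ge1-\gamma$. Run an optimal deterministic policy on those rounds. Denote its seed sets by $S_s$, with $S_s=\emptyset$ in idle rounds. By Lemma 1, its value $\mu$ satisfies
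$$\mu\ge(1-\gamma)\,\mathrm{OPT}(T_1).$$

Let $\omega=(L_1,\dots,L_{T_1})$, and let $L$ be one more independent live-edge graph. Let $g_s(\omega,L)\in\{0,1\}^V$ indicate the nodes of $\Gamma(L,S_s)$ that the policy has not activated before round $s$. It depends on $\omega$ only through the rounds before $s$. Put
$$\bar g_s=\mathbb E_L\,g_s,\qquad\tilde g_s=g_s-\bar g_s,\qquad Y=\sum_sg_s(\omega,L_s).$$
Then $Y\in\{0,1\}^V$ and $\sum_v\mathbb EY_v=\mu$.

For a random vector $Z$, write $\|Z\|^2=\sum_v\mathbb EZ_v^2$. For an *array* $f=(f_s(\omega,L))_s$ of such vectors, write
$$\|f\|^2=\sum_s\|f_s\|^2,\qquad I(f)=\sum_sf_s(\omega,L_s).$$
Call $f$ *predictable* if each $f_s$ depends on $\omega$ only through the rounds before $s$, and $\mathbb E_Lf_s=0$. In this case the terms of $I(f)$ are martingale differences, so
$$\|I(f)\|=\|f\|.\tag{5}$$
In particular, $M=I(\tilde g)$ satisfies $\|M\|^2=\|\tilde g\|^2\le\|g\|^2=\mu$.

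Let $P_j$ average a function over all permutations of the coordinates of $\omega$ that preserve each level-$j$ interval. The argument $L$ is left fixed. For an array $f$, let $(Q_jf)_s$ be the average of $P_jf_{s'}$ over the rounds $s'$ in the level-$j$ interval of $s$.

The rounds are independent and identically distributed, so $P_j$ and $Q_j$ are orthogonal projections. Their ranges shrink as $j$ grows. By Pythagoras' theorem,
$$\sum_{j<J}\Big(\|(Q_j-Q_{j+1})\tilde g\|^2+\|(P_j-P_{j+1})M\|^2\Big)\le2\mu.$$
Fix an index $j$ whose term is at most $2\mu/J$. Abbreviate
$$P=P_j,\quad P'=P_{j+1},\quad Q=Q_j,\quad Q'=Q_{j+1},\quad d=d_j.$$
Then
$$a=\|Q\tilde g-Q'\tilde g\|,\qquad b=\|PM-P'M\|\qquad\text{satisfy}\qquad a^2+b^2\le2\mu/J.\tag{6}$$
We call the level-$j$ intervals *short* and the level-$(j+1)$ intervals *long*.

### A.2 The Schedule

For an array $f$, let $f^+$ be obtained by moving each entry $d$ rounds later, cyclically within its long interval. The last short interval of each long interval is idle. So for the arrays $g$, $\bar g$, $\tilde g$ and $\mathbf 1_S=(\mathbf 1_{S_s})_s$, and for their images under $Q$, only zero entries wrap around.

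Define
$$x=(Q\mathbf 1_S)^+.$$
Each $x_t$ is either zero or an average of indicator vectors of sets of size at most $k$. It depends only on the short intervals before the one containing $t$. Short intervals are unions of blocks, so $x$ is a fractional schedule. For the same reason, $(Q\tilde g)^+$ is predictable.

Put
$$Z=I((Qg)^+),\qquad Z^0=PY\in[0,1]^V.$$
The $v$-th coordinate of $g_s(\omega,L)$ is at most $|S_s\cap R_v(L)|$. Averaging and shifting preserve this inequality, so
$$0\le Z_v\le X_v.\tag{7}$$

Substitute $g=\bar g+\tilde g$. The array $\bar g$ does not depend on $L$, and it contributes $P\sum_s\bar g_s$ to both $Z$ and $Z^0$. Therefore
$$Z-Z^0=I((Q\tilde g)^+)-PM.\tag{8}$$
Both terms on the right have mean zero, so $\sum_v\mathbb EZ_v=\mu$. It remains to show that $Z$ is close to $Z^0$, and hence rarely much larger than one.

### A.3 The Cost of the Delay

Define
$$D=\sum_{s\text{ not idle}}\tilde g_s(\omega,L_{s+d}).$$

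**Lemma 7.** *$PD=I((Q\tilde g)^+)$ and $P'D=P'M$.*

*Proof.* Let $s$ be a round that is not idle, and let $B^+$ be the short interval following that of $s$. The function $\tilde g_s$ does not depend on the coordinates of $\omega$ in $B^+$. The random permutation defining $P$ acts independently on $B^+$ and on the earlier intervals. Hence $P$ maps $\tilde g_s(\omega,L_{s+d})$ to
$$\frac1d\sum_{t\in B^+}(P\tilde g_s)(\omega,L_t).$$
Summing over $s$ gives the first identity.

Exchanging coordinates $s$ and $s+d$ leaves the rounds before $s$ unchanged. It therefore turns $\tilde g_s(\omega,L_s)$ into $\tilde g_s(\omega,L_{s+d})$. The two coordinates lie in the same long interval, so these functions have the same image under $P'$. Summing over $s$ gives the second identity. ∎

For $s$ in a long interval $B$, define
$$w_s=\mathbb E\big[(Q'\tilde g)_s\ \big|\ L\text{ and the rounds before }B\big].$$
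The array $w$ is predictable. It is constant in $s$ on each long interval, and its entries are invariant under $P'$. Consequently,
$$Q'w=w,\qquad w^+=w,\qquad P'I(w)=I(w).\tag{9}$$

**Lemma 8.** *$\|Q\tilde g-w\|^2\le5a^2$.*

*Proof.* Fix a long interval $B$. Let $f$ and $w_B$ be the common values of $(Q'\tilde g)_s$ and of $w_s$ for $s\in B$. Split $B$ into its first half $B'$ and second half $B''$. Both are unions of short intervals, because $q$ is even. Put
$$f'=\mathbb E[f\mid L,\text{ the rounds before }B,\text{ the rounds of }B']-w_B,$$
and define $f''$ in the same way with $B''$ in place of $B'$.

Since $f$ is symmetric in the rounds of $B$, we have $\|f'\|=\|f''\|$. Given $L$ and the rounds before $B$, the vectors $f'$ and $f''$ are independent and have mean zero. They are thus orthogonal. Moreover, $\langle f-w_B,f'\rangle=\|f'\|^2$, and likewise for $f''$. Hence
$$0\le\|f-w_B-f'-f''\|^2=\|f-w_B\|^2-2\|f'\|^2.$$

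For $s\in B'$, the vector $(Q\tilde g)_s$ is a function of $L$, the rounds before $B$, and the rounds of $B'$. Among all such functions, $w_B+f'$ is the closest to $f$. It follows that
$$\|f-(Q\tilde g)_s\|^2\ \ge\ \|f-w_B\|^2-\|f'\|^2\ \ge\ \tfrac12\|f-w_B\|^2.$$
Summing over the first halves of all long intervals gives $a^2\ge\frac14\|Q'\tilde g-w\|^2$.

Finally, $Q'\tilde g-w$ lies in the range of $Q'$, while $Q\tilde g-Q'\tilde g$ is orthogonal to that range. Therefore
$$\|Q\tilde g-w\|^2=a^2+\|Q'\tilde g-w\|^2\le5a^2.\qquad∎$$

### A.4 Completing the Proof

The vector $P'D=P'PD$ is the point of the range of $P'$ closest to $PD$. By (9), $I(w)$ lies in that range. Using Lemma 7, (5), (9) and Lemma 8, we get
$$\|PD-P'D\|\le\|PD-I(w)\|=\|(Q\tilde g)^+-w^+\|=\|Q\tilde g-w\|\le\sqrt5\,a.$$
Now (8), Lemma 7, the Cauchy–Schwarz inequality and (6) give
$$\|Z-Z^0\|=\|PD-PM\|\le\|PD-P'D\|+\|P'M-PM\|\le\sqrt5\,a+b\le\sqrt{12\mu/J}=\gamma\sqrt\mu.$$

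Since $Z^0_v\le1$, we have $\max\{Z_v-1,0\}\le|Z_v-Z^0_v|\,\mathbf 1\{Z_v>1\}$. Markov's inequality gives $\sum_v\Pr[Z_v>1]\le\sum_v\mathbb EZ_v=\mu$. By the Cauchy–Schwarz inequality,
$$\sum_v\mathbb E\max\{Z_v-1,0\}\le\|Z-Z^0\|\sqrt\mu\le\gamma\mu.$$
Together with (7), this yields
$$\sum_v\mathrm{val}_v(x)\ \ge\ \sum_v\mathbb E\min\{1,Z_v\}\ \ge\ (1-\gamma)\mu\ \ge\ (1-2\gamma)\,\mathrm{OPT}(T_1).\qquad∎$$
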